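# What Infinitely Wide Networks with Dependent Weights Can Learn: Lévy Depth, Sample Complexity and Threshold Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

In the infinite-width limit, each hidden layer of a network with random per-node variances is described by a scalar and a Lévy measure. We determine which classification problems the posterior of such a ReLU network can learn. Let $k$ be the number of hidden layers whose Lévy measure is non-trivial. For every distribution on the Boolean cube, a target that is close to a threshold circuit of depth $k+1$ is learnt from a number of examples polynomial in the size of the circuit. Conversely, if the Lévy measures have light tails, every target learnt from $n$ examples is close to a circuit of depth $k+1$ whose size is quasi-polynomial in $n$ and the dimension. The only other relevant property of the prior is whether its first Lévy measure is trivial, in which case the circuit may read low-degree monomials of the input. Thus each non-trivial Lévy measure supplies one layer of learnable features, while Gaussian layers above the first supply none.

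## 1 Introduction

Since the work of Neal (1996), infinitely wide networks have served as tractable models of Bayesian deep learning. With iid Gaussian weights the limit is a Gaussian process (GP) at every depth (Matthews et al., 2018), and its limitations as a learner are well understood. In high dimension, the associated kernel methods only fit low-degree polynomials (Ghorbani et al., 2021). For the ReLU, extra layers leave their function space essentially unchanged (Bietti and Bach, 2021).

Lee et al. (2023) obtained a much larger family of limits by giving each hidden node its own random variance. Layer $l$ is then described by a scalar $a^{(l)}\ge0$ and a Lévy measure $\rho^{(l)}$. We call it a *Lévy layer* if $\rho^{(l)}\neq0$, and a *Gaussian layer* otherwise. One Lévy layer suffices to turn the limit into a mixture of Gaussian processes (MoGP), in which some nodes keep a non-negligible influence. Lee et al. interpret these nodes as hidden features, and support this reading with experiments. Their theorems concern the prior, and do not say which functions the posterior can learn.

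This article answers that question for binary classification on $\{-1,1\}^d$, under an arbitrary input distribution. We call the number $k$ of Lévy layers the *Lévy depth*, and prove the following.

- A threshold circuit of depth $k+1$ and size $s$ is learnt from $\mathrm{poly}(s)$ examples, wherever the Lévy layers are placed (Theorem 2(i)).
- For light-tailed Lévy measures, every learnable target is close to such a circuit. The loss in size is quasi-polynomial in general, and polynomial when there is no Gaussian layer (Theorem 2(ii)).
- For these priors, deleting the Gaussian layers above the first, or changing the non-trivial Lévy measures, increases the sample complexity at most quasi-polynomially (Corollary 6).
- Multi-index targets are learnt from $O(d)$ examples if and only if $k\ge1$ (Corollary 7).

The converse is the main difficulty. A Gaussian layer contains infinitely many nonlinear nodes, and the Lévy layers below can adapt its kernel to the data. A direct simulation would therefore spend a layer of threshold gates on it. However, its effect on a prediction is an analytic function of *positive* sums of lower-level features. Such a sum can be located within a constant factor using only OR operations, after which a short Taylor expansion suffices. On most inputs both steps are low-degree polynomials, and these can be absorbed into the layer of gates below.

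**Some illustrative examples.** Table 1 lists hidden layers from input to output, with G for a Gaussian layer and J for a Lévy (jump) layer.

| Hidden layers | $k$ | Targets learnt, up to approximation |
|---|---|---|
| G, GG, GGG | 0 | signs of low-degree polynomials |
| J, JG, JGGG | 1 | depth-2 threshold circuits |
| GJ, GGJG | 1 | depth-2 threshold circuits on low-degree monomials |
| JJ, JGGJG | 2 | depth-3 threshold circuits |

*Table 1: Learning from quasi-polynomially many examples, with light-tailed Lévy measures. Sizes are quasi-polynomial and degrees are polylogarithmic.*

**Organisation of the article.** Section 2 introduces threshold circuits and Section 3 the model. Section 4 states the main theorem and reduces it to three propositions. Section 5 gives consequences, and Section 6 discusses related work. The remaining proofs are in the appendices.

**Notations.** We write $\phi(t)=\max(t,0)$, applied entrywise, and $\preceq$ for the positive semi-definite order. Matrices carry the operator norm, and $\mathbf 1$ is the all-ones vector. The constant $C$ may change from line to line. Unless stated otherwise, it depends only on the number of layers, the pairs $(a^{(l)},\rho^{(l)})$ and the likelihood.

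## 2 Background Material on Threshold Circuits

Let $d\ge2$, and let $\mu$ be a probability distribution on $\mathcal X=\{-1,1\}^d$.

- A *gate of depth 0* is a monomial $\chi_S(x)=\prod_{a\in S}x_a$. Its size is $d^{|S|}$.
- A *form of depth $j$* is a real linear combination $u=\sum_i c_ih_i$ of gates of depth $j$. Its size is $1+\sum_i(1+|c_i|)\,\mathrm{size}(h_i)$.
- A *gate of depth $j+1$* is an indicator $1\{u>0\}$, where $u$ is a form of depth $j$ with integer coefficients. Its size is that of $u$.

A *circuit of depth $j\geq 1$* is a function $2h-1$, where $h$ is a gate of depth $j$, and it has the size of $h$. These objects are *plain* if they only use monomials of degree at most one. At fixed depth, plain circuits are the usual majority circuits, up to a polynomial change in size.

A form of size $s$ is bounded by $s$, and rounding its coefficients to multiples of $1/M$ changes it by at most $s/M$. A form of depth $j$ can be rewritten at depth $j+1$ at the cost of a constant factor in size.

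The next lemma collects two classical devices. The first is the merging of gates (see Beigel, 1994). The second is the probabilistic polynomial for OR (Tarui, 1993; Aspnes et al., 1994).

**Lemma 1 (Products and disjunctions).** *Let $j\ge0$ and $s\ge2$. The following hold with $C$ depending only on $j$. If $j\ge1$, they also hold within the class of plain forms.*

*(a) A product of $r$ forms of depth $j$ and size at most $s$ is a form of depth $j$ and size at most $s^{Cr}$.*

*(b) Suppose that $M$ functions with values in $\{0,1\}$ agree on $\Omega\subseteq\mathcal X$ with forms of depth $j$ and size at most $s$. Let $\tau\in(0,1/2)$. After removing a set of measure at most $\tau$ from $\Omega$, their OR agrees with a form of depth $j$ and size at most $(Ms)^{C\log(2M)\log(1/\tau)}$. The same holds for their AND.*

## 3 Statistical Model

### 3.1 The Infinite-Width Prior

Consider a ReLU network with $L\ge1$ hidden layers and standard Gaussian biases. The input weights are iid $\mathcal N(0,1/d)$. The outgoing weights of each hidden node are independent centred Gaussians with a common random variance. These variances are independent, and identically distributed within each layer.

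As the width of layer $l$ grows, the sum of its variances is assumed to converge in distribution. The limit is infinitely divisible, with location $a^{(l)}$ and Lévy measure $\rho^{(l)}$. We exclude the degenerate case where both vanish, so that $a^{(l)}>0$ in every Gaussian layer.

For a covariance matrix $K$, put $\Phi(K)=\mathbf E[\phi(\zeta)\phi(\zeta)^T]$ with $\zeta\sim\mathcal N(0,K)$. Lee et al. (2023, Theorem 16) show that, as the widths tend to infinity one after the other, the output converges in distribution to $f\sim\mathcal N(0,K^{(L+1)})$. The kernels on $\mathcal X$ are given by

$$
K^{(1)}(x,x')=1+\frac{x^Tx'}d,\qquad
K^{(l+1)}=\mathbf 1\mathbf 1^T+a^{(l)}\Phi(K^{(l)})+\sum_j\lambda^{(l)}_j\phi(\zeta_j^{(l)})\phi(\zeta_j^{(l)})^T. \tag{1}
$$

Here $(\lambda_j^{(l)})_j$ is a Poisson process with mean measure $\rho^{(l)}$, and the $\zeta_j^{(l)}$ are iid $\mathcal N(0,K^{(l)})$ given the lower layers. We denote the law of $f$ by $\Pi$, and the Lévy depth by

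$$k=\#\{l:\rho^{(l)}\ne0\}.$$

The converse part of the main theorem uses a light-tail assumption.

**(LT)** For some $\beta>0$, every $l$ and all large $t$, we have $\rho^{(l)}((t,\infty))\le e^{-t^\beta}$.

No assumption is made on the Lévy measures near zero.

### 3.2 Posterior and Learning Curve

Let $y:\mathcal X\to\{-1,1\}$ be the target. We observe $y(x_1),\dots,y(x_n)$ at iid inputs drawn from $\mu$. The likelihood is logistic, with a label-flip probability $\eta\in[0,1/2)$. Up to a constant factor it equals $\prod_i\ell(y(x_i)f(x_i))$, where

$$
w(t)=\frac1{1+e^t},\qquad \ell(t)=1-c_\eta w(t),\qquad c_\eta=\frac{1-2\eta}{1-\eta}.
$$

The *learning curve* is

$$
\mathcal R_n=\mathbf E\int W(f)\,\Pi(df\mid\text{data}),\qquad W(f)=\int w(y(x)f(x))\,\mu(dx).
$$

It is the probability that a posterior draw, passed through the logistic link, mislabels a new input. The posterior vote has error at most $2\mathcal R_n$. Since $\ell$ and $w$ are positive, bounded and continuous, $\mathcal R_n$ is the limit of the learning curves of the finite networks.

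The *error* of a circuit is the $\mu$-measure of the set where it differs from $y$.

## 4 Learnable Functions in the Infinite-Width Limit

### 4.1 Statement of the Main Theorem

If the first hidden layer is a Lévy layer, let $\mathcal C$ be the class of plain circuits of depth $k+1$. Otherwise, let $\mathcal C$ be the class of all circuits of depth $k+1$.

**Theorem 2 (Characterisation of learnability).** *Let $\eta\in(0,1/2)$. There is a constant $C$ such that the following hold for all $d$, $\mu$, $y$ and $\epsilon\in(0,1/2)$.*

*(i) If a circuit in $\mathcal C$ of size $s$ has error at most $\epsilon$, then $\mathcal R_n\le C\epsilon$ for all $n\ge(s/\epsilon)^C$.*

*(ii) Assume (LT). Suppose that $\mathcal R_n\le\epsilon$ for some $n\geq 1$, and put $N=n+d+\lceil1/\epsilon\rceil$. Then some circuit in $\mathcal C$ of size at most $\exp(C\log^CN)$ has error at most $257\epsilon$. If $k=L$, the size can be taken to be at most $N^C$.*

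*For the ordinary logistic likelihood, $\eta=0$, part (ii) is unchanged and part (i) holds for circuits of error zero.*

### 4.2 Proof of Theorem 2(i)

Let $\|h\|_K$ be the least $r$ such that $hh^T\preceq r^2K$. This is the reproducing kernel Hilbert space norm. Let $K_*$ be the kernel $K^{(l)}$ at the first Lévy layer $l$, or $K^{(L+1)}$ if there is none. This kernel is deterministic.

For an integer $B\ge2$, a *$(B,H)$-teacher* is a function $z=z_{k+1,1}$ defined by

$$
z_{i+1,j}=b_{ij}+\sum_{j'=1}^B\theta_{ijj'}\,\phi(z_{ij'}),\qquad 1\le i\le k,\quad 1\le j\le B.
$$

All coefficients are bounded by $B$ in absolute value. The initial functions satisfy $\|z_{1j}\|_{K_*}\le H$ and $\|z_{1j}\|_{L^{4k+4}(\mu)}\le B$.

**Proposition 3 (Learning a teacher).** *For every $(B,H)$-teacher $z$ and every $\epsilon\in(0,1)$,*

$$
\mathcal R_n\le C\Big(\mu(yz<1)+\epsilon+\frac{(B/\epsilon)^C(1+H^2)}n\Big).
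$$

*If $\eta=0$, this holds provided that $\mu(yz<1)=0$.*

The proof is in Appendix B. To apply the proposition we need the norms of monomials. Write $\varrho$ for the correlation between $x$ and $x'$ under $K$. The formula of Cho and Saul (2009) reads

$$
\Phi(K)(x,x')=\frac{K(x,x')}4+\frac{\sqrt{K(x,x)K(x',x')}}{2\pi}\Big(\sqrt{1-\varrho^2}+\varrho\arcsin\varrho\Big). \tag{2}
$$

The bracket has second derivative $(1-\varrho^2)^{-1/2}$. It is therefore a power series in $\varrho^2$ with positive coefficients, and the coefficient of $\varrho^{2r}$ is at least $(2r)^{-3}$ for $r\geq1$. In particular $\Phi(K)\succeq K/4$, so that

$$
\|h\|_{K^{(l+1)}}\le C\|h\|_{K^{(l)}}\quad\text{if layer $l$ is Gaussian.} \tag{3}
$$

For $K^{(1)}$ we have $\varrho=(1+x^Tx'/d)/2$. Thus $\varrho^{2r}$ is a nonnegative combination of the kernels $\chi_S\chi_S^T$, with coefficient at least $(4d)^{-r}$ when $|S|=r$. If the first layer is Gaussian, it follows that

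$$\|\chi_S\|_{K_*}^2\le C(32d)^{|S|}\le Cd^{6|S|}.$$

If it is a Lévy layer, the same bound is immediate for $|S|\le1$.

Now take a circuit in $\mathcal C$ of size $s$. For integer $u$ we have $1\{u>0\}=\phi(u)-\phi(u-1)$. Use this identity at depths $1,\dots,k$, and let $z=2u-1$, where $u$ is the form in the top gate. Then $z$ is a teacher with $B\le Cs$ and $H\le Cs^3$. Moreover $yz\ge1$ wherever the circuit is correct. Proposition 3 gives (i). ∎

### 4.3 Proof of Theorem 2(ii)

We first extract one deterministic predictor from the posterior, and then turn it into a circuit.

Fix inputs $x_1,\dots,x_n$, a test input $x=x_{n+1}$ and $\delta\in[0,1]$. Attach to each $\lambda^{(l)}_j$ an independent standard Gaussian vector $g_j^{(l)}$, of dimension $d+1$ if $l=1$ and $n+1$ otherwise. Let $g$ be a further standard Gaussian vector in $\mathbb R^{n+1}$. We write $\omega$ for all these points and vectors.

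Let $\Gamma^{(1)}$ be the matrix with rows $(1,x_i^T/\sqrt d)$, and set

$$
\begin{aligned}
\Sigma^{(1)}&=\delta I+\Gamma^{(1)}\Gamma^{(1)T},\\
\Sigma^{(l+1)}&=\delta I+\mathbf 1\mathbf 1^T+a^{(l)}\Phi(\Sigma^{(l)})+\sum_j\lambda_j^{(l)}\phi(\Gamma^{(l)}g_j^{(l)})\phi(\Gamma^{(l)}g_j^{(l)})^T,\\
F&=\Gamma^{(L+1)}g.
\end{aligned}\tag{4}
$$

For $l\ge2$, the matrix $\Gamma^{(l)}$ is a function of $\Sigma^{(l)}$ satisfying $\Gamma^{(l)}\Gamma^{(l)T}=\Sigma^{(l)}$. The law of $F$ does not depend on the choice of these square roots. For $\delta=0$, it is the prior law of $(f(x_i))_{i\le n+1}$.

For $\delta>0$, we may use the block-triangular root

$$
\Sigma=\begin{pmatrix}A&v(x)\\ v(x)^T&q(x)\end{pmatrix},\qquad
\Gamma=\begin{pmatrix}A^{1/2}&0\\ v(x)^TA^{-1/2}&\sigma(x)\end{pmatrix},\qquad
\sigma^2=q-v^TA^{-1}v. \tag{5}
$$

With this choice, the $n\times n$ blocks $A^{(l)}$ and the values $F_1,\dots,F_n$ do not depend on $x$. Define

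$$
m(x)=v^{(L+1)}(x)^T(A^{(L+1)})^{-1/2}(g_1,\dots,g_n)^T.
$$

**Proposition 4 (A deterministic predictor).** *Assume (LT) and let $N\ge n+d$. There are constants $C_1,C_2$ such that, with $\delta=N^{-C_2}$, some $x_1,\dots,x_n$ and $\omega$ satisfy $\mu(ym\le1)\le256\,\mathcal R_n$ and*

$$
\|g\|^2\le N^{C_1},\qquad \sum_j\lambda_j^{(l)}\|g_j^{(l)}\|^2\le N^{C_1}\quad\text{for all }l. \tag{6}
$$

**Proposition 5 (Gaussian layers cost no depth).** *Let $N\geq n+d$ be an integer, let $\delta=N^{-C_2}$, and suppose that $\omega$ satisfies (6). There is a form of depth $k$ and size at most $\exp(C\log^CN)$ that is within $1/2$ of $m$ outside a set of measure at most $1/N$. The form is plain if the first layer is a Lévy layer. Its size is at most $N^C$ if $k=L$.*

These are proved in Appendices C and D. Round the coefficients of the form so that it changes by at most $1/2$, and clear denominators. The resulting gate defines a circuit in $\mathcal C$. Outside the exceptional set, this circuit is correct wherever $ym>1$. Its error is therefore at most $256\epsilon+1/N\le257\epsilon$. ∎

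## 5 Examples

Among the models studied by Lee et al. (2023), the constant, group lasso and finite-mean inverse gamma variances give Gaussian layers. The Bernoulli, beta and regularised horseshoe variances give Lévy measures with bounded support, so both parts of Theorem 2 apply. The horseshoe and generalised BFRY models violate (LT) and are covered by part (i). Throughout this section, $\eta>0$.

### 5.1 Comparison of Priors

Combining the two parts of Theorem 2 gives a statement about networks alone.

**Corollary 6.** *Let $\Pi$ and $\Pi'$ have the same Lévy depth and the same type of first layer, and let $\Pi$ satisfy (LT). If $\mathcal R_n\le\epsilon$ under $\Pi$, then $\mathcal R_{n'}\le C\epsilon$ under $\Pi'$ for all $n'\ge\exp(C\log^C(nd/\epsilon))$.*

For instance, $\Pi'$ may consist of $k$ Bernoulli layers, preceded by one Gaussian layer if $\Pi$ starts with one.

### 5.2 Multi-Index Targets

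**Corollary 7 (Linear sample complexity).** *Let $\mu$ be uniform.*

*(a) Let $k\ge1$ and $y(x)=\mathrm{sign}\,\psi(Ux)$, where $\psi:\mathbb R^r\to\mathbb R$ is continuous and the rows of $U$ are unit vectors. For every $\epsilon\in(0,1)$ there is $C'$, not depending on $d$ or $U$, such that*

$$\mathcal R_n\le C\big(\mu(|\psi(Ux)|<\epsilon)+\epsilon\big)+C'd/n.$$

*(b) If $k=0$ and $y$ is the product of two distinct coordinates, then $\mathcal R_n\ge1/32-Cn/d^2$.*

Part (b) is a classification version of known lower bounds for kernels (Ghorbani et al., 2021). Part (a) holds even if every $a^{(l)}$ is positive and the only Lévy layer lies between Gaussian layers. The proof is in Appendix E.

### 5.3 Circuits with Modular Gates

The class $\mathrm{ACC}^0$ consists of the functions computed by polynomial-size, constant-depth circuits of AND, OR, NOT and fixed-modulus counting gates. Beigel and Tarui (1994) show that each of them is a function of one integer polynomial of polylogarithmic degree and quasi-polynomial size. It is therefore a circuit of depth 2 and quasi-polynomial size in the sense of Section 2. By Theorem 2(i), one Gaussian layer followed by one Lévy layer learns all of $\mathrm{ACC}^0$ from quasi-polynomially many examples, under every input distribution.

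## 6 Discussion and Further Directions

**Posteriors with dependent weights.** Apollonio et al. (2025) identify the infinite-width posterior of the model (1) for a fixed dataset and a Gaussian likelihood. Loría and Bhadra (2024) develop posterior computation for deep limits with infinite-variance weights. Castillo and Egels (2024) obtain contraction rates for finite networks with heavy-tailed weights. Theorem 2 concerns the dependence on the dimension and on the target, and bounds it in both directions.

**Mean-field networks.** The closest result we know is due to Vaintrob and Hänni (2026). Using subsampling, they show that Bayesian networks in the mean-field scaling learn, from polynomially many examples, exactly the Boolean-cube targets represented by polynomial-size networks. The case $k=L$ of Theorem 2 is an analogue for the MoGP limit. The general case shows that the relevant depth can be far smaller than that of the architecture.

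**Bottlenecks.** Aitchison (2020) and Agrawal et al. (2020) study infinite networks containing layers of finite width, which restore a random kernel. A Bernoulli layer is such a bottleneck, with Poisson width. Corollary 6 shows that the infinite layers between and above these bottlenecks can be deleted at quasi-polynomial cost. It extends the conclusion of Bietti and Bach (2021) to networks that learn features, at a coarser resolution.

**Sources of the techniques.** Proposition 3 combines a standard information inequality (Zhang, 2006) with the idea of planting a narrow teacher in a wide network, as in Buzaglo et al. (2024). Proposition 5 uses Maurey's sampling argument (see Barron, 1993) and approximate counting in the manner of Stockmeyer (1983). Maciel and Thérien (1998) studied the depth of circuits when only majority gates are counted.

**Open questions.** Our results concern the number of examples and say nothing about the cost of computing the posterior. We do not know whether (LT) can be removed: under power-law tails the posterior can afford exponentially large variances, and our precision estimates fail. Nor do we prove that a second or later Lévy layer enlarges the class of learnable targets. By Theorem 2, this is equivalent to an average-case depth separation for threshold circuits of quasi-polynomial size, which to our knowledge is open.

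# Appendices

## A Proof of Lemma 1

We may assume that $s$ is an integer.

(a) Expanding gives at most $s^r$ products of $r$ gates, with coefficients at most $s^r$. If $j=0$, each product is a monomial of size at most $s^r$.

If $j\ge1$, write the gates as $1\{u_i>0\}$, where $u_i$ is integer-valued and $|u_i|\le s$. The value of $u=\sum_i(2s+1)^{i-1}u_i$ determines every $u_i$. The product is therefore a sum of at most $(2s+1)^r$ functions

$$1\{u=t\}=1\{u-t+1>0\}-1\{u-t>0\}.$$

No new non-constant monomial appears, so plain forms remain plain.

(b) Call the functions $h_1,\dots,h_M$. For $a=0,\dots,\lceil\log_2M\rceil$, let $S_a$ contain each index independently with probability $2^{-a}$. Consider

$$\prod_a\Big(1-\sum_{i\in S_a}h_i(x)\Big).$$

This product equals 1 if all the $h_i(x)$ vanish. Suppose instead that $t\ge1$ of them equal 1, and choose $a$ with $2^{a-1}<t\le2^a$. The corresponding factor vanishes with probability $t2^{-a}(1-2^{-a})^{t-1}\ge1/(2e)$.

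Multiply $C\log(1/\tau)$ independent copies. For each $x$, the result equals $1-\mathrm{OR}$ with probability at least $1-\tau$. By Fubini's theorem, some choice of the sets works outside a set of measure at most $\tau$. Part (a) bounds the size. The claim for AND follows by taking complements. ∎

## B Proof of Proposition 3

**Step 1: an information inequality.** Let $\mathcal L(f)=\prod_i\ell(y(x_i)f(x_i))$ and $Z=\int\mathcal L\,d\Pi$. For fixed $f$ we have $\mathbf E\,\mathcal L(f)=(1-c_\eta W(f))^n$. Hence $J=\int\mathcal L\,(1-c_\eta W)^{-n}d\Pi$ has mean one, and $\mathbf E\log J\le0$. By Jensen's inequality under the posterior,

$$\log(J/Z)\ge nc_\eta\int W\,d\Pi(\cdot\mid\text{data}).$$

Thus $nc_\eta\mathcal R_n\le-\mathbf E\log Z$. The variational formula for $\log Z$ then gives, for every law $Q$ of $f$,

$$
c_\eta\mathcal R_n\le\mathbf E_{Q\otimes\mu}[-\log\ell(yf)]+\mathrm{KL}(Q\,\|\,\Pi)/n. \tag{7}
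$$

**Step 2: planting the teacher.** Put $D=B^{4k}/\epsilon$ and $A_i=D^{2i-1}$. We define $Q$ by modifying (1) from the first layer upwards.

At the $i$-th Lévy layer $l$, choose an interval $[\lambda_-,\lambda_+]\subset(0,\infty)$ of positive $\rho^{(l)}$-measure. Condition the Poisson process to have exactly $B$ points in this interval and none above it. This costs at most $CB^2$ in divergence. Shift the mean of the pre-activation of the $j$-th of these $B$ nodes to $A_i\hat z_{ij}$, where

$$
\hat z_{1j}=z_{1j},\qquad \hat z_{i+1,j}=b_{ij}+A_i^{-1}\sum_{j'=1}^B\theta_{ijj'}\,\phi(\zeta^{(l)}_{j'}).
$$

Finally, shift the mean of the output to $A_{k+1}\hat z_{k+1,1}$. All other conditional laws are unchanged.

By (1), the constant function 1 and the $B$ functions $\phi(\zeta_{j'}^{(l)})$ have $K^{(l+1)}$-norm at most $C$. By (3), $\hat z_{i+1,j}$ then has norm at most $CB^2$ at the next Lévy layer, or at the output. A shift $h$ costs $\|h\|_K^2/2$ in divergence. The chain rule therefore gives

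$$
\mathrm{KL}(Q\,\|\,\Pi)\le CB^5A_{k+1}^2(1+H^2)\le C(B/\epsilon)^C(1+H^2).
$$

**Step 3: the signal dominates the noise.** Let $p=4k+4$, and write $\|\cdot\|_p$ for the norm of $L^p(Q\otimes\mu)$. Put $\nu_l=\|K^{(l)}(x,x)^{1/2}\|_p$, so that $\nu_l\ge1$. The centred part of each pre-activation at layer $l$ has norm at most $C\nu_l$.

The sum of the Poisson points below $\lambda_-$ has finite moments of all orders. Minkowski's inequality, applied conditionally on the points, gives

$$
\nu_{l+1}\le C\Big(\nu_l+\sum_{j\le B}\|\zeta_j^{(l)}\|_p\Big).
$$

The sum runs over the planted nodes, and is absent in a Gaussian layer. Also, $\|z_{ij}\|_p\le CB^{2i-1}$.

We claim that at the $i$-th Lévy layer $l$, and at the output when $i=k+1$,

$$
\nu_l\le CD^{2i-2},\qquad e_i:=\max_j\|\hat z_{ij}-z_{ij}\|_p\le CB^{2i-2}/D.
$$

This is clear for $i=1$. If it holds for $i\le k$, then $\|\zeta_j^{(l)}\|_p\le CB^{2i-1}D^{2i-1}$ for the planted nodes, and so $\nu_{l+1}\le CD^{2i}$. Since $\phi$ is homogeneous and 1-Lipschitz, $e_{i+1}\le B^2(e_i+C\nu_l/A_i)$. This proves the claim.

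Consequently $f=A_{k+1}(z+\xi)$, with $\|\xi\|_p\le CB^{2k}/D\le CD^{-1/2}$. On the set $\{yz\ge1\}$,

$$
-\log\ell(yf)\le\log(1+e^{-yf})\le e^{-A_{k+1}/2}+(1+A_{k+1}|\xi|)\,1\{|\xi|>1/2\}.
$$

The right-hand side has expectation at most $2/D+CD^{2k+1}D^{-p/2}\le C\epsilon$. On the set $\{yz<1\}$ we use $-\log\ell\le\log((1-\eta)/\eta)$. Substituting in (7) completes the proof. ∎

## C Proof of Proposition 4

**Step 1: truncation.** Fix the $n+1$ inputs and write $y_i=y(x_i)$. Put

$$
Z_\delta=\mathbf E\prod_{i\le n}\ell(y_iF_i),\qquad U_\delta=\mathbf E\Big[w(y_{n+1}F_{n+1})\prod_{i\le n}\ell(y_iF_i)\Big].
$$

Then $\mathcal R_n$ is the average of $U_0/Z_0$ over the inputs. Under (LT) the Lévy measures have finite first moments, so $\mathbf EF_i^2\le C$. Both $\ell(t)$ and $w(t)$ are at least $e^{-1-|t|}$. By Jensen's inequality, $Z_\delta\ge U_\delta\ge e^{-C_0N}$ for a constant $C_0$ and all $\delta\in[0,1]$.

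The $r$-th cumulant of $\Lambda=\sum_j\lambda_j^{(l)}$ is $\int t^r\rho^{(l)}(dt)$, which is at most $(Cr)^{Cr}$ by (LT). Summing over set partitions gives $\|\Lambda\|_p\le(Cp)^C$ for all integers $p\geq1$. Minkowski's inequality then gives

$$\Big\|\sum_j\lambda_j^{(l)}\|g_j^{(l)}\|^2\Big\|_p\le(Cp)^C(N+p).$$

The same bound holds for $\|g\|^2$. Apply Markov's inequality with $p$ a large multiple of $N$. For a suitable $C_1$, the event $\mathcal E$ defined by (6) satisfies $\Pr(\mathcal E^c)\le e^{-C_0N}/2$.

On $\mathcal E$, induction in (4) gives $\|\Sigma^{(l)}\|\le N^C$. This holds for all inputs, all $\delta\in[0,1]$ and all choices of square roots.

**Step 2: introducing $\delta$.** Run (4) with parameters $\delta$ and $0$, using the same $\omega$ and symmetric square roots. These roots satisfy $\|P^{1/2}-P'^{1/2}\|\le\|P-P'\|^{1/2}$. Since $\phi$ is 1-Lipschitz, on $\mathcal E$ we have

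$$
\|\Sigma_\delta^{(l+1)}-\Sigma_0^{(l+1)}\|\le\delta+N^C\|\Sigma_\delta^{(l)}-\Sigma_0^{(l)}\|^{1/2}.
$$

If $\delta=N^{-C_2}$ with $C_2$ large, the two output vectors are thus within $\ell^1$-distance 1 on $\mathcal E$. The functions $\log\ell$ and $\log w$ are 1-Lipschitz, so

$$U_\delta\le eU_0+\Pr(\mathcal E^c)\le4U_0,\qquad Z_0\le eZ_\delta+\Pr(\mathcal E^c)\le4Z_\delta.$$

The average of $U_\delta/Z_\delta$ is therefore at most $16\mathcal R_n$.

**Step 3: fixing the randomness.** Now use the roots (5). Draw $x_1,\dots,x_n$ from $\mu$, and then draw $\omega$ with density $\prod_{i\le n}\ell(y_iF_i)/Z_\delta$ relative to its prior. This density involves neither $x$ nor $g_{n+1}$.

We have $F_{n+1}=m(x)+\sigma^{(L+1)}(x)g_{n+1}$, and $g_{n+1}$ remains an independent standard Gaussian. Whenever $y(x)m(x)\le1$, the average of $w(y(x)F_{n+1})$ over $g_{n+1}$ is at least $w(1)/2\ge1/8$. Hence $\mathbf E\,\mu(ym\le1)\le128\mathcal R_n$.

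Under this law, $\mathcal E$ has probability at least $1/2$. Some outcome in $\mathcal E$ therefore satisfies $\mu(ym\le1)\le256\mathcal R_n$. ∎

## D Proof of Proposition 5

In this appendix, $c$ is a positive integer that measures accuracy. A quantity is *polynomial* if it is at most $N^C$. A form is *small* if its size is at most $\exp(C\log^CN)$. Here $C$ may depend on $c$, but never on $N$, $d$, $\mu$, the training inputs or $\omega$. If the first layer is a Lévy layer, all forms are plain and Lemma 1 is used only with $j\ge1$.

Let $G$ map $\mathcal X$ to the positive semi-definite $2\times2$ matrices. We call $G$ *$j$-tame* if, for every $c$, there is a set $\Omega$ with $\mu(\Omega)\ge1-N^{-c}$ and the following two properties.

- **(T1)** There is a symmetric matrix $\hat G$ of small forms of depth $j$ such that $\|\hat G-G\|\le N^{-c}$ on $\Omega$.
- **(T2)** The set $\Omega$ is partitioned into polynomially many cells, whose indicators agree on $\Omega$ with small forms of depth $j$. On each cell, $e^{-1/c}H\preceq G\preceq e^{1/c}H$ for some fixed matrix $H$.

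A $j$-tame map is $(j+1)$-tame. Nonnegative constant multiples of $j$-tame maps are $j$-tame. So is the sum of two $j$-tame maps, as one sees by intersecting the cells and applying Lemma 1(a).

We call $G$ *regular* if $\delta I\preceq G\preceq N^{C_3}I$ everywhere, for a constant $C_3$ that does not depend on $c$.

### D.1 Positive Sums

**Lemma 8.** *Let $G$ be regular. Suppose that for every $c$, outside a set of measure at most $N^{-c}$, it is within $N^{-c}$ of a sum $\hat G=\sum_bh_bP_b$ with polynomially many terms. Suppose that the $h_b$ are small forms of depth $j$ with values in $\{0,1\}$, and that the $P_b$ are fixed positive semi-definite matrices of polynomial norm. Then $G$ is $j$-tame.*

*Proof.* Only (T2) needs proof. Let $\tau=1/(100c)$. Choose $\hat G$ within $\tau\delta$ of $G$ outside a set of measure at most $N^{-c}/3$.

Let $\mathcal H$ be a $\tau\delta$-net of $\{H:\delta I\preceq H\preceq N^{C_3}I\}$. Let $\mathcal T$ be a $(\tau\delta N^{-C_3}/2)$-net of the unit circle. Both can be chosen of polynomial cardinality. For $H\in\mathcal H$ and $t\in\mathcal T$, put

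$$
\gamma(x)=\frac{t^T\hat G(x)t}{t^THt}=\sum_b\pi_bh_b(x),\qquad\pi_b\ge0.
$$

Select each $b$ independently with probability $1-e^{-\pi_b}$. The OR of the selected $h_b(x)$ vanishes with probability $e^{-\gamma(x)}$. Repeat this $C\log N$ times. By Hoeffding's inequality, the frequency of zeros gives a test that accepts if $|\gamma(x)-1|\le2\tau$ and rejects if $|\gamma(x)-1|>3\tau$. Its failure probability can be made any fixed inverse power of $N$. By Fubini's theorem, we can fix the selections so that all the tests are correct outside a set of measure at most $N^{-c}/3$.

Assign $x$ to the first $H\in\mathcal H$ that is accepted for every $t\in\mathcal T$. Such an $H$ exists, because any $H$ within $\tau\delta$ of $G(x)$ is accepted. An accepted $H$ satisfies $|t^T(G-H)t|\le4\tau\,t^THt$ on $\mathcal T$. Hence $|t^T(G-H)t|\le7\tau\,t^THt$ for all $t$, which gives the inequalities in (T2).

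Each test is a function of $C\log N$ ORs. It is therefore a multilinear polynomial in them, with degree at most $C\log N$ and polynomial coefficients. The indicator of a cell is obtained from the tests by negations and two rounds of ANDs. In total there are polynomially many operations, each with polynomially many arguments, arranged in a bounded number of rounds. By Lemma 1, the indicators agree with small forms of depth $j$ after we discard a further set of measure at most $N^{-c}/3$. ∎

### D.2 The Gaussian Component

**Lemma 9.** *If $G$ is regular and $j$-tame, then $\Phi(G)$ is $j$-tame.*

*Proof.* Use the tameness of $G$ with an accuracy $c'$ much larger than $c$, and keep the same cells.

Suppose that $e^{-\tau}H\preceq G\preceq e^\tau H$. Then the density of $\mathcal N(0,G)$ is at most $e^{2\tau}$ times that of $\mathcal N(0,e^\tau H)$. The matrix $\phi(z)\phi(z)^T$ is positive semi-definite and homogeneous of degree two in $z$. Hence $\Phi(G)\preceq e^{3\tau}\Phi(H)$. Exchanging $G$ and $H$ gives the reverse bound, which proves (T2).

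For (T1), fix a non-empty cell with matrix $H$, and write $\hat G=H^{1/2}(I+E)H^{1/2}$. The entries of $E$ are affine in those of $\hat G$, with polynomial coefficients. On the cell, $\|E\|\le1/4$. For complex $u$ with $|u|\le2$, define

$$
\Psi(u)=\frac{\det(I+uE)^{-1/2}}{2\pi}\int_{\mathbb R^2}\phi(H^{1/2}z)\phi(H^{1/2}z)^T\,e^{-z^T(I+uE)^{-1}z/2}\,dz,
$$

so that $\Psi(1)=\Phi(\hat G)$. The eigenvalues of $I+uE$ lie within $1/2$ of 1, and their reciprocals have real part at least $2/3$. Thus $\Psi$ is analytic and bounded by $C\|H\|$ on this disc.

The coefficient of $u^r$ in $\Psi$ is a homogeneous polynomial of degree $r$ in the three entries of $E$. By Cauchy's estimate, it is bounded by $C\|H\|2^{-r}$ whenever $\|E\|\le1/4$. Being bounded on a fixed cube, this polynomial has coefficients at most $C^{r+1}\|H\|$.

Truncating the series at degree $C\log N$ therefore approximates $\Phi(\hat G)$ on the cell within $N^{-c}/2$. By Lemma 1(a), the truncation is a matrix of small forms of depth $j$. Multiply it by the form representing the cell, and sum over the cells. Finally,

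$$\|\Phi(\hat G)-\Phi(G)\|\le CN^{C_3}\|\hat G-G\|^{1/2}\le N^{-c}/2\quad\text{on }\Omega$$

when $c'$ is large. This proves (T1). ∎

### D.3 Induction over the Layers

For $i\le n$, let $G_i^{(l)}(x)$ be the submatrix of $\Sigma^{(l)}$ with indices $i$ and $n+1$. Its entries are the constant $A^{(l)}_{ii}$ and the functions $v_i^{(l)}$ and $q^{(l)}$. By (4) and (6), it is regular. Moreover,

$$
G_i^{(l+1)}=a^{(l)}\Phi(G_i^{(l)})+\big(\delta I+\mathbf 1\mathbf 1^T+S_i^{(l)}\big), \tag{8}
$$

where $S_i^{(l)}$ is the corresponding submatrix of the Poisson sum in (4). We show that, for $1\le l\le L$, every $G_i^{(l+1)}$ is $j$-tame, where $j$ is the number of Lévy layers among $1,\dots,l$.

**The input.** The matrix $G_i^{(1)}$ is a positive sum, as in Lemma 8, over the constant 1 and the indicators that a coordinate of $x$ equals $1$ or $-1$. It is therefore $0$-tame. Within the class of plain forms it is $1$-tame, which suffices when the first layer is a Lévy layer.

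**A Gaussian layer.** Here $S_i^{(l)}=0$. By Lemma 9 and (8), the index $j$ does not increase.

**A Lévy layer.** Let $l\geq2$, and suppose that all the $G_i^{(l)}$ are $j$-tame. Lemma 9 handles the first term of (8). We verify the hypothesis of Lemma 8, at depth $j+1$, for the second term.

Put $T=\sum_b\lambda^{(l)}_b\|g^{(l)}_b\|^2$. We may assume that $T>0$. Draw a node $b$ with probability $\lambda^{(l)}_b\|g^{(l)}_b\|^2/T$, and let $e=g^{(l)}_b/\|g^{(l)}_b\|$. By homogeneity, the Poisson sum in (4) is the expectation of

$$T\,\phi(\Gamma^{(l)}e)\phi(\Gamma^{(l)}e)^T,$$

which has polynomial norm by (6). Apply Hoeffding's inequality, with a union bound over the entries and the $2^d$ inputs. An average over polynomially many vectors $e$ then approximates every $S_i^{(l)}$ uniformly within $N^{-c}/2$.

Fix one of these vectors. By (5), the first $n$ coordinates of $\Gamma^{(l)}e$ are constants. The last coordinate is $u(x)+\sigma(x)e_{n+1}$, where

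$$u=v^TA^{-1/2}(e_1,\dots,e_n)^T,\qquad\sigma^2=q-v^TA^{-1}v.$$

Since $A\succeq\delta I$, these are polynomials of degree at most two in $(v,q)$, with polynomial coefficients. Fix a large integer $c'$. By (T1) and Lemma 1(a), they are within $N^{-c'}$ of small forms $\hat u,\hat\sigma^2$ of depth $j$. This holds outside one set of measure at most $N^{-c'}$, the same for all $e$. After rounding, we may assume that the coefficients have a common denominator of quasi-polynomial size.

Cover the relevant range of $(\hat u,\hat\sigma^2)$ by polynomially many half-open grid squares of side $N^{-c'}$. The indicator that the pair lies in a given square is a product of two differences of gates of depth $j+1$. By Lemma 1(a), it is a small form of depth $j+1$.

The contribution of $e$ to $S_i^{(l)}$ is positive semi-definite. It is a $1/2$-Hölder function of $(u,\sigma^2)$, with a polynomial constant that does not depend on $c'$. Replace it on each square by its value at one point, truncating the second coordinate at zero if necessary. For large $c'$ the error is at most $N^{-c}/2$. We obtain a sum of the kind required by Lemma 8, and so $G_i^{(l+1)}$ is $(j+1)$-tame.

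If $l=1$, the last coordinate of $\Gamma^{(1)}e$ is affine in $x$. The same construction with a one-dimensional grid uses only plain gates of depth 1. Thus $G_i^{(2)}$ is $1$-tame.

**The output.** All the $G_i^{(L+1)}$ are $k$-tame. The predictor $m$ is a linear combination of their off-diagonal entries, with polynomial coefficients. Property (T1) gives the required form.

**The case $k=L$.** The matrix $\Phi(G_i^{(l)})$ is a $1/2$-Hölder function of $(v_i^{(l)},q^{(l)})$, with a polynomial constant. For $l=1$ these two quantities are affine in $x$. Since every layer is now allowed one level of gates, we can treat $\Phi(G_i^{(l)})$ by the grid construction as well. This proves (T1) by induction, without (T2) or Lemmas 8 and 9. Only products of two forms occur, so all sizes remain polynomial. ∎

## E Proof of Corollary 7

(a) By Khintchine's inequality, the moments of $Ux$ are bounded independently of $d$ and $U$. In particular, $Ux$ lies in a fixed ball with probability at least $1-\epsilon$. By universal approximation, some ReLU network with one hidden layer is within 1 of $2\psi/\epsilon$ on that ball.

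Compose this network with $U$, and pad it to $k$ hidden layers using $t=\phi(t)-\phi(-t)$. An affine function $b+\theta^Tx$ has squared $K^{(1)}$-norm $b^2+d\|\theta\|^2$. By (3), we obtain a teacher $z$ with $B\le C'$ and $H^2\le C'd$. It satisfies $\mu(yz<1)\le\mu(|\psi(Ux)|<\epsilon)+\epsilon$. Proposition 3 gives the result.

(b) The kernel $K=K^{(L+1)}$ is deterministic. Write the training values of $f$ as $A^{1/2}g$, where $A$ is their covariance and $g$ is standard Gaussian in $\mathbb R^n$. Let $m$ be the conditional mean of $f$ given these values. Then $\|m\|_K\le\|g\|$.

As in Appendix C, the posterior density of $g$ relative to its prior is at most $e^{Cn}$, and $\mathbf E\,\mu(ym\le1)\le8\mathcal R_n$. Jensen's inequality for $e^{\|g\|^2/4}$ gives $\mathbf E\|g\|^2\le Cn$ under the posterior.

By (2), $K$ is a power series in $t=x^Tx'/d$, with nonnegative coefficients of bounded sum. Its eigenfunctions are the monomials. Consider the eigenvalue of the kernel $t^r$ on a monomial of degree at least two. It is zero for $r\le1$, at most $3/d^2$ for $r=2,3$ by direct expansion, and at most $\mathbf Et^4\le3/d^2$ for $r\ge4$. The affine part $m_1$ of $m$ therefore satisfies

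$$\mathbf E\|m-m_1\|^2_{L^2(\mu)}\le Cn/d^2.$$

The values of $ym_1$ sum to zero over the four settings of the two relevant coordinates. Hence $\mu(ym_1\le0)\ge1/4$. Chebyshev's inequality now gives $8\mathcal R_n\ge1/4-Cn/d^2$. ∎

## References

D. Agrawal, T. Papamarkou, and J. Hinkle. Wide neural networks with bottlenecks are deep Gaussian processes. *Journal of Machine Learning Research*, 21, 2020.

L. Aitchison. Why bigger is not always better: on finite and infinite neural networks. In *ICML*, 2020.

N. Apollonio, G. Franzina, and G. L. Torrisi. Posterior Bayesian neural networks with dependent weights. arXiv:2507.22095, 2025.

J. Aspnes, R. Beigel, M. Furst, and S. Rudich. The expressive power of voting polynomials. *Combinatorica*, 14, 1994.

A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory*, 39, 1993.

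R. Beigel. When do extra majority gates help? Polylog(n) majority gates are equivalent to one. *Computational Complexity*, 4, 1994.

R. Beigel and J. Tarui. On ACC. *Computational Complexity*, 4, 1994.

A. Bietti and F. Bach. Deep equals shallow for ReLU networks in kernel regimes. In *ICLR*, 2021.

G. Buzaglo, I. Harel, M. S. Nacson, A. Brutzkus, N. Srebro, and D. Soudry. How uniform random weights induce non-uniform bias: typical interpolating neural networks generalize with narrow teachers. In *ICML*, 2024.

I. Castillo and P. Egels. Posterior and variational inference for deep neural networks with heavy-tailed weights. arXiv:2406.03369, 2024.

Y. Cho and L. Saul. Kernel methods for deep learning. In *NeurIPS*, 2009.

B. Ghorbani, S. Mei, T. Misiakiewicz, and A. Montanari. Linearized two-layers neural networks in high dimension. *Annals of Statistics*, 49, 2021.

H. Lee, F. Ayed, P. Jung, J. Lee, H. Yang, and F. Caron. Deep neural networks with dependent weights: Gaussian process mixture limit, heavy tails, sparsity and compressibility. *Journal of Machine Learning Research*, 24, 2023. arXiv:2205.08187.

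J. Loría and A. Bhadra. Deep kernel posterior learning under infinite variance prior weights. arXiv:2410.01284, 2024.

A. Maciel and D. Thérien. Threshold circuits of small majority-depth. *Information and Computation*, 146, 1998.

A. G. de G. Matthews, J. Hron, M. Rowland, R. E. Turner, and Z. Ghahramani. Gaussian process behaviour in wide deep neural networks. In *ICLR*, 2018.

R. M. Neal. Priors for infinite networks. In *Bayesian Learning for Neural Networks*. Springer, 1996.

L. Stockmeyer. The complexity of approximate counting. In *STOC*, 1983.

J. Tarui. Probabilistic polynomials, AC⁰ functions and the polynomial-time hierarchy. *Theoretical Computer Science*, 113, 1993.

D. Vaintrob and K. Hänni. Width-robust learnability in mean-field Bayesian neural networks. arXiv:2607.05735, 2026.

T. Zhang. From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Annals of Statistics*, 34, 2006.
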